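\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Su}{\overline{S}}
\newcommand{\Sl}{\underline{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Note on the Price of Multiple Plays for\\ Follow-the-Perturbed-Leader in Semi-Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

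\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of the optimality of Follow-the-Perturbed-Leader (FTPL) in multi-armed bandits survives when $m$ out of $d$ base-arms are played in each round. Nothing is lost for Pareto and Fr\'echet perturbations, which attain the minimax regret $O(\sqrt{mdT})$ \citep{note,further}. We show that this fails in general, and we determine the largest possible loss. For every $\alpha>1$, a Burr distribution with tail index $\alpha$ is minimax optimal for $m=1$, while its regret under the best constant learning rate is $\Theta(\sqrt{m^2d^{1/\alpha}T}+\sqrt{mdT})$. Conversely, among densities on a half-line with finite mean, optimality for $m=1$ always implies regret $O(m\sqrt{dT})$, and the exponent of $m$ cannot be lowered. For each tail index we find the worst case for all $m\le d/2$, up to a factor $\sqrt{\log m}$. We also give necessary and sufficient conditions for optimality with one play and with multiple plays. The lower bounds hold for long horizons, against adversaries that look at most at the previous action.
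\end{abstract}

\section{Introduction}

In the size-invariant semi-bandit problem, also called the $m$-set problem, a learner selects $m$ out of $d$ base-arms in each of $T$ rounds. It suffers the losses of the selected base-arms and sees no others. The case $m=1$ is the multi-armed bandit. For adversarial losses and $m\le d/2$, the minimax pseudo-regret over long horizons has order $\sqrt{mdT}$ \citep{abl,toprank,zlw}.

FTPL adds independent noise to the estimated cumulative losses and selects the $m$ base-arms that then look best. With exponential noise and geometric resampling, its regret is $O(m\sqrt{dT\log(d/m)})$ \citep{nb}. For $m=1$, heavy-tailed noise gives the optimal rate. This was proved for a Fr\'echet distribution by \citet{hit}, and for a class of Fr\'echet-type distributions by \citet{lee24}.

\citet{note} carried this analysis over to general $m$. For shape $\alpha>1$, they obtained $O(\sqrt{mdT})$ for the Pareto distribution and
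\begin{equation}\label{eq:source}
O\Big(\sqrt{m^2d^{1/\alpha}T}+\sqrt{mdT}\Big)
\end{equation}
for the Fr\'echet distribution. The extra term was later removed \citep{further}. One might therefore expect that such terms are always artifacts of the analysis, and that any perturbation that is optimal for one play is optimal for $m$ plays. We show that this is false.

\paragraph{Contributions of This Paper}
First, we show that \eqref{eq:source} is the exact order of the regret for a Burr distribution. This distribution has a decreasing density, has asymptotically the same tail as the Pareto distribution, and is optimal for $m=1$ (Theorem~\ref{thm:burr}). Second, we determine what optimality for one play does guarantee. The regret is always $O(m\sqrt{dT})$, and for tail index $\alpha$ it is $O(\sqrt{\kappa_\alpha mdT})$, where
\begin{equation}\label{eq:kappa}
\kappa_\alpha=\kappa_\alpha(m,d)=\sqrt m+m^{1-1/\alpha}+m\,(m/d)^{1-1/\alpha}
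\end{equation}
(Theorem~\ref{thm:transfer}). A single distribution attains this bound for all $m\le d/2$, up to a factor $\sqrt{\log m}$. Another, with bounded hazard rate, attains it up to a constant when $d$ is large (Theorem~\ref{thm:tight}). Third, we characterize the optimal perturbations in both problems (Theorem~\ref{thm:criteria}). This identifies exactly the densities on a half-line with finite mean to which the Pareto result of \citet{note} extends.

The two problems differ for the following reason. A base-arm is selected when its perturbed value exceeds a random threshold set by the other base-arms. For $m=1$ the threshold is a maximum, and only averages of the density matter. For larger $m$ it is an order statistic that can be $m$ times more concentrated, so the pointwise size of the density matters.

We work in the model of \citet{note}, with an adaptive adversary and a constant learning rate. Our lower bounds use adaptivity, and they hold beyond a horizon that we do not quantify. We make no claim of lower bounds for oblivious adversaries or time-varying learning rates.

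\subsection{Related Work}

\subsubsection{Upper Bounds for Particular Distributions}
The closest results are those of \citet{note} and \citet{further}, which were extended to matroids by \citet{matroid}. All three treat the Pareto and Fr\'echet distributions. \citet{zhan} obtain a nearly optimal bound for the Fr\'echet distribution with shape $2$. For $m=1$, the sufficient conditions of \citet{lee24} include a bounded hazard rate and a decreasing ratio of the density to the distribution function. \citet{lee25} treat unimodal two-sided densities built from that class.

Our upper bounds start from the regret decomposition used in these works, which goes back to \citet{alst,alt}. The Burr distribution has unbounded hazard rate, and our other examples have oscillating densities. We therefore bound the stability term by a different argument, which needs no monotonicity of the density.

\subsubsection{Earlier Negative Results}
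\citet{zhan} show that the extra factors in their bound are unavoidable for their method. \citet{lee25} give a symmetric perturbation that violates a condition used in the standard analysis. Neither result is a lower bound on the regret. \citet{ch} prove a lower bound for Gaussian FTPL in structured problems with full information. We are not aware of an earlier separation between one play and multiple plays. The scheme of using one adversary against small learning rates and another against large ones is standard; see the lower bound for exponential weights in \citet{abl}.

\section{Problem Setup}

Throughout, $1\le m\le d/2$ and $\A=\{a\in\{0,1\}^d:\|a\|_1=m\}$. In round $t$ the adversary chooses $\ell_t\in[0,1]^d$ as a function of the past actions and losses. The learner chooses $a_t\in\A$ and observes $\ell_{t,i}$ whenever $a_{t,i}=1$. The pseudo-regret is
\[
\R(T)=\max_{a\in\A}\E\sum_{t=1}^T\ip{\ell_t}{a_t-a}.
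\]
We let the adversary randomize. This does not increase the worst case, since one can condition on its random seed.

\subsection{Follow-the-Perturbed-Leader}

A \emph{perturbation distribution} $\D$ is a distribution with a density $f$, a finite mean, and support bounded from below. Translating $\D$ does not change the policy, so we assume that the support lies in $[1,\infty)$. Table~\ref{tab:notation} lists the functions attached to $\D$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to constants that depend only on $\D$.

\begin{table}[t]
\centering
\caption{Notation. Here $r\sim\D$, $x\in\RR$ and $u\in(0,1]$.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$f$, $F$, $G=1-F$ & Density, distribution function and tail function\\
$M(x)=\E[r\mid r>x]$ & Conditional mean, at least $\max\{x,1\}$\\
$\chi(x)=G(x)/M(x)$ & A nonincreasing function, set to $0$ where $G(x)=0$\\
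$Q(u)=\inf\{x\ge1:G(x)\le u\}$ & Upper quantile\\
$A(u)=u^{-1}\int_0^uQ$ & Mean of the top fraction $u$, so that $M(x)=A(G(x))$\\
\bottomrule
\end{tabular}
\end{table}

FTPL with learning rate $\eta>0$ keeps $\hat L_t=\sum_{t'<t}\hat\ell_{t'}$. It draws a fresh vector $r_t\sim\D^d$ and plays the maximizer $a_t$ of $\ip{a}{r_t-\eta\hat L_t}$ over $\A$. We call $\eta\hat L_t$ the \emph{state}.

For a state $\lambda\in\RR^d$, put $X_j=r_j-\lambda_j$, and let $\tau_i$ be the $m$-th largest of $\{X_j:j\ne i\}$. Base-arm $i$ is selected with probability
\[
\phi_i(\lambda)=\E\, G(\tau_i+\lambda_i),
\]
and we write $w_t=\phi(\eta\hat L_t)$. Let $\pi_{ij}(z)$ be the probability that $X_l>z$ for exactly $m-1$ indices $l\notin\{i,j\}$. Then $\tau_i$ has density $\sum_{j\ne i}f(z+\lambda_j)\pi_{ij}(z)$. Hence
\begin{equation}\label{eq:H}
\E f(\tau_i+\lambda_i)=\sum_{j\ne i}H_{ij}(\lambda),\qquad
H_{ij}(\lambda)=\int_\RR f(z+\lambda_i)f(z+\lambda_j)\pi_{ij}(z)\,dz\in[0,\infty].
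\end{equation}

\subsection{Geometric Resampling}

The loss estimator is $\hat\ell_{t,i}=a_{t,i}\ell_{t,i}K_{t,i}$. In geometric resampling \citep{nb}, $K_{t,i}$ is the number of fresh perturbation vectors drawn until $i$ is selected again. We use only the following properties. Given the past and $a_t$, the weights of the selected base-arms are independent of $\ell_t$ and satisfy
\begin{equation}\label{eq:K}
K_{t,i}\ge1,\qquad \E K_{t,i}=w_{t,i}^{-1},\qquad \E K_{t,i}^2\le 2w_{t,i}^{-2},\qquad \E K_{t,i}^3\le 6w_{t,i}^{-3}.
\end{equation}
These also hold for the conditional geometric resampling of \citet{note} and for the exact weights $K_{t,i}=w_{t,i}^{-1}$. All our results apply to each of the three estimators.

\section{Regret Bounds}

Let $\R_\eta(T)$ be the supremum of the pseudo-regret of FTPL over all adversaries, and let
\[
\R^*(m,d,T)=\inf_{\eta>0}\R_\eta(T).
\]
Thus the learning rate may depend on $\D$, $m$, $d$ and $T$. We call $\D$ \emph{optimal for one play} if $\R^*(1,d,T)\lesssim\sqrt{dT}$ for all $d$ and $T$. We call it \emph{optimal for multiple plays} if $\R^*(m,d,T)\lesssim\sqrt{mdT}$ for all $m\le d/2$ and $T$. The phrase ``for large $T$'' means for all $T\ge T_0(\D,m,d)$.

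\subsection{Main Results}

For $\alpha>1$ and $c>0$, the Burr distribution \citep{burr}, translated to start at $1$, is given by
\begin{equation}\label{eq:burr}
G(x)=\big(1+(x-1)^c\big)^{-\alpha/c},\qquad x\ge1.
\end{equation}
The case $c=1$ is the Pareto distribution. For $c<1$ the density is still decreasing and still satisfies $f(x)\sim\alpha x^{-\alpha-1}$ as $x\to\infty$, but it is unbounded near $1$.

\begin{theorem}\label{thm:burr}
Let $\alpha>1$ and $1/2<c<1$. The distribution \eqref{eq:burr} is optimal for one play, and
\[
\R^*(m,d,T)\asymp\sqrt{m^{1+1/c-1/\alpha}\,d^{1/\alpha}\,T}+\sqrt{mdT}.
\]
The upper bound holds for all $T$ and the lower bound for large $T$. For $c=\alpha/(\alpha+1)$, the order is $\sqrt{m^2d^{1/\alpha}T}+\sqrt{mdT}$.
\end{theorem}

The next two theorems determine the largest loss of this kind. Recall $\kappa_\alpha$ from \eqref{eq:kappa}.

\begin{theorem}\label{thm:transfer}
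If $\D$ is optimal for one play, then $\R^*(m,d,T)\lesssim m\sqrt{dT}$ for all $m\le d/2$ and $T$. If in addition $G(x)\asymp x^{-\alpha}$ on $[1,\infty)$ for some $\alpha>1$, then $\R^*(m,d,T)\lesssim\sqrt{\kappa_\alpha mdT}$.
\end{theorem}

\begin{theorem}\label{thm:tight}
For each $\alpha>1$ there are distributions $\D_1$ and $\D_2$, both optimal for one play and both satisfying $G(k)=k^{-\alpha}$ at every integer $k\ge1$, with the following properties.
\begin{enumerate}
\item[(i)] For $\D_1$, all $m\le d/2$ and large $T$, we have $\R^*(m,d,T)\gtrsim\sqrt{\kappa_\alpha mdT/\log(em)}$.
\item[(ii)] The hazard rate $f/G$ of $\D_2$ is bounded. For $\D_2$, all $m\le d/2$ with $d\ge m^{1+\alpha^2/(\alpha-1)}$ and large $T$, we have $\R^*(m,d,T)\gtrsim\sqrt{\kappa_\alpha mdT}$.
\end{enumerate}
\end{theorem}

For $d=2m$, part (i) gives $m\sqrt{dT/\log(em)}$, so the general bound of Theorem~\ref{thm:transfer} is nearly attained for every $\alpha$. For $d$ much larger than $m$, the largest ratio to the minimax regret has order $m^{1/4}$ if $\alpha\le2$, and order $m^{1/2-1/(2\alpha)}$ if $\alpha\ge2$.

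\begin{theorem}\label{thm:criteria}
A perturbation distribution is optimal for one play if and only if there is a constant $C$ such that
\begin{equation}\tag{A}\label{eq:A}
\int_0^\infty f(u+z)f(v+z)\,dz\le C\,G(u)\chi(v)\qquad\text{for all }1\le u\le v.
\end{equation}
It is optimal for multiple plays if and only if there is a constant $C$ such that
\begin{equation}\tag{B}\label{eq:B}
f(v)\le C\chi(v)\qquad\text{for almost all }v.
\end{equation}
\end{theorem}

Condition \eqref{eq:A} says that $\E[f(v+r-u)\mid r>u]\le C\chi(v)$. It is an averaged form of \eqref{eq:B}, and it follows from \eqref{eq:B} because $\chi$ is nonincreasing.

\begin{remark}
Condition \eqref{eq:B} holds whenever $G(x)\asymp x^{-\alpha}$ and $f(x)\lesssim x^{-\alpha-1}$ on $[1,\infty)$ with $\alpha>1$. This covers the Pareto and Fr\'echet distributions. Also, if $f$ is bounded and eventually nonincreasing, then \eqref{eq:A} implies \eqref{eq:B}. This follows from Lemma~\ref{lem:tail} below and the bound $f(x)\le 2G(x/2)/x$ for large $x$. So a separating density must be unbounded, as in Theorem~\ref{thm:burr}, or must oscillate in the tail, as for $\D_2$.
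\end{remark}

\subsection{Regret Decomposition}

Define the penalty $P=\E\max_{a\in\A}\ip{a}{r}-m\,\E r_1$, where $r\sim\D^d$. For a measurable $h\ge0$, let
\[
R_i(\lambda;h)=\frac{1}{\phi_i(\lambda)}\sup_{y\ge0}\E\, h(\tau_i+\lambda_i+y),\qquad \Su=\sup_\lambda\sum_{i=1}^dR_i(\lambda;f).
\]
Call $\lambda$ \emph{connected} if the pairs $\{i,j\}$ with $H_{ij}(\lambda)>0$ form a connected graph on $[d]$. Then every $\phi_i(\lambda)$ is positive, by \eqref{eq:H}. Let
\[
S(\lambda)=\sum_{i=1}^d\sum_{j\ne i}\frac{H_{ij}(\lambda)}{\phi_i(\lambda)},\qquad \Sl=\sup\{S(\lambda):\lambda\text{ is connected}\}.
\]
We refer to $\Su$ and $\Sl$ as the stability terms. The first lemma below is the usual upper bound. The second is a converse: an adversary can keep FTPL near any connected state and make it pay the stability term of that state. All three lemmas are proved in Section~\ref{sec:decomp}.

\begin{lemma}\label{lem:upper}
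If $G>0$ everywhere, then $\R_\eta(T)\le P/\eta+2\eta T\Su$. Hence $\R^*(m,d,T)\le\sqrt{8P\Su T}$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For every perturbation distribution,
\[
\liminf_{T\to\infty}\frac{\R^*(m,d,T)}{\sqrt T}\ge\frac1{32}\sqrt{P\Sl}.
\]
\end{lemma}

\begin{lemma}\label{lem:penalty}
For every perturbation distribution, $P\asymp mA(m/d)$.
\end{lemma}

\section{Stability of Arm-selection Probability}\label{sec:stab}

This section states the bounds on $\Su$ and $\Sl$. Their proofs are in Section~\ref{sec:analysis}.

\subsection{General Tools for Analysis}

Condition \eqref{eq:A} by itself forces a polynomial tail.

\begin{lemma}\label{lem:tail}
Suppose that \eqref{eq:A} holds. Then it holds for all real $u$ and $v$, and $G>0$ everywhere. Moreover, there are $\beta,\gamma>1$ such that, for $1\le x\le x'$,
\[
M(x)\asymp x,\qquad (x'/x)^\gamma\lesssim G(x)/G(x')\lesssim(x'/x)^\beta.
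\]
In particular, $A(u)\asymp Q(u)\lesssim1/u$.
\end{lemma}

Under \eqref{eq:A}, fix $\eps\in(0,1/4]$ with $\gamma(1-2\eps)>1$, and let $q=Q(1/2)$. Given a state $\lambda$, relabel the base-arms and translate $\lambda$ so that $\lambda_1\le\dots\le\lambda_d$ and $\lambda_m=0$. Define
\begin{gather*}
\mu(z)=\sum_{j>m}G(z+\lambda_j),\qquad \nu(z)=\sum_{j\le m}F(z+\lambda_j),\\
z_0=\min\{z\ge q:4\mu(z)\le\nu(z)\},\qquad s=\max\{1,\mu(z_0)\}.
\end{gather*}
The minimum exists because $\mu$ and $\nu$ are continuous, $\mu(z)\to0$ as $z\to\infty$, and $\nu\ge1/2$ on $[q,\infty)$. We have $1\le s\le m$. Informally, $s$ is the number of base-arms outside the $m$ leaders that are selected in a typical round.

\subsection{Important Lemmas}

The first lemma describes the law of the threshold. The factor $s^{-1/2}$ in \eqref{eq:pi2} is the source of the transition at $\alpha=2$.

\begin{lemma}\label{lem:threshold}
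Suppose that \eqref{eq:A} holds, and let $\theta=\eps/16$. For all $i$ and $z$,
\begin{equation}\label{eq:phi}
\phi_i(\lambda)\gtrsim\min\{G(1+\lambda_i),\,s/d\},\qquad \PP[\tau_i\le z]\lesssim e^{-\mu(z)/(4s)}.
\end{equation}
For all $j\ne i$ and all $z$ with $z+\lambda_j\ge1$,
\begin{align}
\pi_{ij}(z)&\le2\,\PP[\tau_i\le z+q],\label{eq:pi1}\\
\pi_{ij}(z)&\lesssim s^{-1/2}\,e^{-2\theta\mu(z)/s}\,\PP[\tau_i\le z+q]^{1-\eps}.\label{eq:pi2}
\end{align}
\end{lemma}

We state the resulting stability bound for a general function $h$, so that it can be applied to parts of the density.

\begin{lemma}\label{lem:stability}
Suppose that \eqref{eq:A} holds, and let $h\ge0$ be measurable. Put $W=d/Q(s/d)$ and $W'=s(d/s)^\eps$. Then $W'\lesssim W$, and the following hold.
\begin{enumerate}
\item[(a)] If $h\le\chi$ almost everywhere, then
\[
\max_{i\le m}R_i(\lambda;h)\le1,\qquad\sum_{i>m}R_i(\lambda;h)\lesssim W.
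\]
\item[(b)] If $\int_0^\infty f(u+z)h(v+z)\,dz\le G(u)\chi(v)$ for all real $u$ and $v$, then
\[
\max_{i\le m}R_i(\lambda;h)\lesssim m+\frac{W'}{\sqrt s},\qquad\sum_{i>m}R_i(\lambda;h)\lesssim\frac{mW}{\sqrt s}.
\]
\end{enumerate}
If $h=0$ on $[2,\infty)$, then $W$ may be replaced by $W'$ in both parts.
\end{lemma}

In the other direction, tied base-arms give a simple lower bound.

\begin{lemma}\label{lem:tie}
Suppose that $G>0$ everywhere. Let $m<n\le d$, and let $Y$ be the $m$-th largest of $n-1$ independent draws from $\D$. Then $\Sl\ge\frac{n^2}{2m}\E f(Y)$. In particular, $\Sl\ge\frac{m^2}{2}\int f^2G^{m-1}$.
\end{lemma}

\section{Proofs of the Main Results}

\subsection{Proofs of Theorems~\ref{thm:transfer} and~\ref{thm:criteria}}

\paragraph{Upper Bounds}
Suppose that \eqref{eq:A} holds. Lemma~\ref{lem:stability}(b) with $h=f/C$ gives
\[
\Su\lesssim m^2+\max_{1\le s\le m}\frac{md}{\sqrt s\,Q(s/d)}.
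\]
Lemmas~\ref{lem:upper}, \ref{lem:penalty} and \ref{lem:tail} then give
\begin{equation}\label{eq:general}
\frac{\R^*(m,d,T)^2}{T}\lesssim m^3Q(m/d)+md\max_{1\le s\le m}\frac{m\,Q(m/d)}{\sqrt s\,Q(s/d)}.
\end{equation}
Since $Q$ is nonincreasing and $Q(m/d)\lesssim d/m$, the right side is $O(m^2d)$. In particular, \eqref{eq:A} implies optimality for one play. If $G(x)\asymp x^{-\alpha}$, then $Q(u)\asymp u^{-1/\alpha}$. The maximum in \eqref{eq:general} then has order $m^{1-1/\alpha}+\sqrt m$, and the right side has order $\kappa_\alpha md$. Theorem~\ref{thm:transfer} follows once we show that \eqref{eq:A} is necessary.

If \eqref{eq:B} holds, then Lemma~\ref{lem:stability}(a) gives $\Su\lesssim m+d/Q(m/d)$. Hence $P\Su\lesssim md$, and $\D$ is optimal for multiple plays.

\paragraph{Necessity of (A)}
Let $\D$ be optimal for one play. By Lemma~\ref{lem:lower}, $P\Sl\lesssim d$ for $m=1$ and all $d$. Fix $1\le u\le v$, and let $I$ be the integral in \eqref{eq:A}. We may assume that $I>0$, so $G(v)>0$. Put
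\[
n=\lfloor1/G(u)\rfloor,\qquad n'=\lfloor1/G(v)\rfloor,\qquad d=n+n'\le2n'.
\]
Let $\lambda$ have $n$ coordinates equal to $u$ and $n'$ coordinates equal to $v$. For $j$ in the first group, $i$ in the second and $z\ge0$, we have $\pi_{ij}(z)\ge F(u)^{n-1}F(v)^{n'-1}\ge e^{-2}$. So $H_{ij}\ge e^{-2}I$, and $\lambda$ is connected. By symmetry $\phi_i\le1/n'$, which gives $\Sl\gtrsim n(n')^2I$. Since $1/d<G(v)$, Lemma~\ref{lem:penalty} gives $P\gtrsim M(v)$. Therefore
\[
I\lesssim\frac1{nn'M(v)}\le4G(u)\chi(v).
\]

\paragraph{Necessity of (B)}
Let $\D$ be optimal for multiple plays. Then \eqref{eq:A} holds, so $G>0$. Fix $u\in(0,1)$, and for large $n$ take $m=\lceil un\rceil$ and $d=2n$. The variable $Y$ in Lemma~\ref{lem:tie} has the law of $Q(B_n)$, where $B_n\sim\mathrm{Beta}(m,n-m)$. Lemmas~\ref{lem:lower}, \ref{lem:penalty} and \ref{lem:tie} give
\[
A(m/n)\,\E f(Q(B_n))\lesssim m/n.
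\]
The variables $\sqrt n(B_n-u)$ are tight and have uniformly bounded densities. Hence $f(Q(B_n))\to f(Q(u))$ in probability whenever $f\circ Q$ is approximately continuous at $u$. By the Lebesgue density theorem, this holds for almost every $u$. Fatou's lemma now gives
\[
f(Q(u))\lesssim u/A(u)=\chi(Q(u))\qquad\text{for almost every }u.
\]
Since $Q$ maps the uniform distribution to $\D$, we get $f\lesssim\chi$ almost everywhere on $\{f>0\}$. This is \eqref{eq:B}.\qed

\subsection{Proof of Theorem~\ref{thm:burr}}

For all the examples in this paper, $G(x)\asymp x^{-\alpha}$. Consequently $\chi(x)\asymp x^{-\alpha-1}$ on $[1,\infty)$ and $P\asymp m^{1-1/\alpha}d^{1/\alpha}$. For such a tail, \eqref{eq:A} follows from
\begin{equation}\label{eq:L2}
\int_x^{x+1}f^2\lesssim x^{-2\alpha-2}\qquad(x\ge1).
\end{equation}
Indeed, the Cauchy--Schwarz inequality on unit intervals bounds the integral in \eqref{eq:A} by a constant times $\sum_{k\ge0}(u+k)^{-\alpha-1}v^{-\alpha-1}\lesssim u^{-\alpha}v^{-\alpha-1}$.

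The Burr density is $f(x)=\alpha(x-1)^{c-1}(1+(x-1)^c)^{-\alpha/c-1}$. It satisfies \eqref{eq:L2} because $c>1/2$, so it is optimal for one play. By Lemmas~\ref{lem:upper} and \ref{lem:lower}, it remains to prove
\begin{equation}\label{eq:burrS}
\Su\lesssim m^{1/c}+m(d/m)^{1-1/\alpha}\lesssim\Sl.
\end{equation}

\paragraph{Lower Bound}
On $[1,1+m^{-1/c}]$ we have $G^{m-1}\gtrsim1$. Lemma~\ref{lem:tie} gives
\[
\Sl\gtrsim m^2\int_0^{m^{-1/c}}y^{2c-2}\,dy\asymp m^{1/c}.
\]
Next apply Lemma~\ref{lem:tie} with $n=d$. We have $f\ge\alpha G^{1+1/\alpha}$ on $(1,\infty)$ and $\E\,G(Y)=m/d$. Jensen's inequality gives $\Sl\gtrsim m(d/m)^{1-1/\alpha}$.

\paragraph{Upper Bound}
Put $\xi=1/c-1\in(0,1)$. For a parameter $L\ge1$, let $\delta=L^{-1/c}$. Write $f=h_1+h_2+h_3$, where the terms are the restrictions of $f$ to $[2,\infty)$, $[1+\delta,2)$ and $[1,1+\delta)$. Then $h_1\lesssim\chi$ and $h_2\lesssim\delta^{c-1}\chi=L^\xi\chi$. We claim that, for all real $u$ and $v$,
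\[
\int_0^\infty f(u+z)h_3(v+z)\,dz\lesssim\delta^{2c-1}G(u)\chi(v)=L^{\xi-1}G(u)\chi(v).
\]
The integral vanishes for $v\ge2$, and $\chi(v)\gtrsim1$ otherwise. If $u\le2$, then $G(u)\gtrsim1$. The Cauchy--Schwarz inequality and the monotonicity of $f$ on $(1,\infty)$ bound the integral by $\int_1^{1+\delta}f^2\lesssim\delta^{2c-1}$. If $u>2$, the integral is at most $f(u)\int h_3\lesssim G(u)\delta^c$. This proves the claim.

The quantity $R_i(\lambda;h)$ is subadditive and positively homogeneous in $h$. Apply Lemma~\ref{lem:stability}(a) to $h_1$ and $h_2$, and Lemma~\ref{lem:stability}(b) to $h_3$. Choose $L=m+W'/\sqrt s$ for the base-arms $i\le m$, and $L=m/\sqrt s$ for the others. This gives
\[
\sum_{i=1}^dR_i(\lambda;f)\lesssim m\Big(m+\frac{W'}{\sqrt s}\Big)^\xi+W+\Big(\frac m{\sqrt s}\Big)^\xi W'.
\]
Each term is nondecreasing in $s$, so we may set $s=m$. Then $W\asymp m(d/m)^{1-1/\alpha}$ and
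\begin{align*}
W'/\sqrt s&=\sqrt m\,(d/m)^\eps\le m+(d/m)^{2\eps},\\
(m/\sqrt s)^\xi W'&=m^{1+\xi/2}(d/m)^\eps\le m^{1+\xi}+m(d/m)^{2\eps}.
\end{align*}
Here $\gamma\le\alpha$, so $2\eps<1-1/\alpha$. Since $1+\xi=1/c$, this proves \eqref{eq:burrS}.\qed

\subsection{Proof of Theorem~\ref{thm:tight}}

\paragraph{Construction}
We rearrange the Pareto mass inside each unit interval. Let $b_k=k^{-\alpha}-(k+1)^{-\alpha}\asymp k^{-\alpha-1}$. For integers $k\ge1$ and $y\in(0,1)$, set $f(k+y)=b_kg_k(y)$, where $g_k$ is the following probability density on $(0,1)$.
\begin{itemize}
\item For $\D_1$, every $g_k$ equals $g(y)=c_g\,y^{-1/2}/\log(e/y)$, with a normalizing constant $c_g\ge1/2$.
\item For $\D_2$, $g_k$ is uniform on $(0,1/k)$ if $k\in\{4,16,64,\dots\}$, and uniform on $(0,1)$ otherwise.
\end{itemize}
Since $\int_0^\delta g^2=c_g^2/\log(e/\delta)$, the distribution $\D_1$ satisfies \eqref{eq:L2}. For $\D_2$, we have $f\le kb_k\lesssim G$ on $(k,k+1)$, so the hazard rate is bounded. Moreover, the integral in \eqref{eq:A} is at most
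\[
\Big(\sum_{k\ge\lfloor u\rfloor}\ \sup_{(k,k+1)}f\Big)\ \sup_{x\ge v}\int_x^{x+1}f\ \lesssim\ u^{-\alpha}v^{-\alpha-1},
\]
because the powers of $4$ contribute a geometric series. Thus both distributions are optimal for one play.

For $\D_1$, put $\delta=(4c_gm)^{-2}$ and $\vartheta=1/\log(em)$. For $\D_2$, put $\delta=1/(2m)$ and $\vartheta=1$, and assume the condition on $d$ in part (ii). Let $k\ge4$ be a power of $4$ with $k^\alpha\ge d/m$. In the case of $\D_2$ this implies $k\ge m$. In both cases,
\begin{equation}\label{eq:window}
\int_0^\delta g_l\le\frac1{2m}\quad\text{and}\quad\int_0^\delta g_lg_k\gtrsim\vartheta\qquad\text{for }l=1,2.
\end{equation}
We construct three states, one for each term of $\kappa_\alpha$.

\paragraph{First State}
This state is needed only for $\D_1$. By \eqref{eq:window}, $G^{m-1}\ge1/2$ on $[1,1+\delta]$. Lemma~\ref{lem:tie} gives
\begin{equation}\label{eq:I}
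\Sl\gtrsim\vartheta\,m^2.
\end{equation}

\paragraph{Second State}
Let $k$ be the least power of $4$ with $k^\alpha\ge2d$. Let $\lambda$ have $m$ coordinates equal to $0$ and $d-m$ coordinates equal to $k-1$. Take $j$ in the first group and $i$ in the second. For $z\in[1,1+\delta]$ we have $\pi_{ij}(z)\ge G(z)^{m-1}F(k)^d\ge1/4$. So $H_{ij}\gtrsim\vartheta b_k$, and $\lambda$ is connected. Since $\tau_i\ge1$, we have $\phi_i\le k^{-\alpha}$. Summing over these pairs gives
\begin{equation}\label{eq:II}
\Sl\gtrsim\vartheta\,md/k\asymp\vartheta\,m\,d^{1-1/\alpha}.
\end{equation}

\paragraph{Third State}
We show that
\begin{equation}\label{eq:III}
\Sl\gtrsim\vartheta\,m^{1/2+1/\alpha}d^{1-1/\alpha}.
\end{equation}
For bounded $m$ this follows from \eqref{eq:II}, so let $m$ exceed a sufficiently large constant. We may also assume that $d\ge2^{\alpha+2}m$. For $\D_2$ this is now automatic, and for $\D_1$ the remaining case follows from \eqref{eq:I}.

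Let $k$ be the least power of $4$ with $k^\alpha\ge2d/m$. Let $\lambda$ have $n$ coordinates equal to $0$ and $d-n$ coordinates equal to $k-2$. Take $j$ in the first group and $i$ in the second. Let $Z(z)$ count the indices $l\notin\{i,j\}$ with $X_l>z$. Then
\[
\E Z(2)=(n-1)2^{-\alpha}+(d-n-1)k^{-\alpha}.
\]
The second term is at most $m/2$, and the sum increases by less than $1$ when $n$ increases by $1$. Hence some $n\le\lceil2^\alpha m\rceil\le d/2$ gives $\E Z(2)\in[m-1,m]$, and this $n$ satisfies $n\asymp m$.

As $z$ runs over $[2,2+\delta]$, the mean decreases by at most $n/(2m)+db_k\int_0^\delta g_k$. This is $O(1)$, since $db_k\lesssim m/k$, while $\int_0^\delta g_k\le1/(2m)$ for $\D_1$ and $k\ge m$ for $\D_2$. The variable $Z(z)$ is a sum of independent Bernoulli variables with means at most $1/2$, so $\Var Z(z)\asymp m$. The local limit theorem (Lemma~\ref{lem:llt}) gives $\pi_{ij}(z)\gtrsim m^{-1/2}$ on this interval. Thus $H_{ij}\gtrsim\vartheta b_k/\sqrt m$, and $\lambda$ is connected. By symmetry $\phi_i\le m/(d-n)$. Therefore
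\[
\Sl\gtrsim n(d-n)\cdot\frac{\vartheta b_k}{\sqrt m}\cdot\frac{d-n}m\asymp\frac{\vartheta d^2}{\sqrt m}\Big(\frac md\Big)^{1+1/\alpha},
\]
which is \eqref{eq:III}.

Multiplying the right sides of \eqref{eq:I}, \eqref{eq:II} and \eqref{eq:III} by $P/(md)$ gives, up to constants, $\vartheta$ times $m(m/d)^{1-1/\alpha}$, $m^{1-1/\alpha}$ and $\sqrt m$. In part (ii), the first of these is at most $1$ and can be dropped. In both cases $P\Sl\gtrsim\vartheta\kappa_\alpha md$, and Lemma~\ref{lem:lower} completes the proof.\qed

\section{Proofs for Regret Decomposition}\label{sec:decomp}

Let $\Phi(\lambda)=\E\max_{a\in\A}\ip{a}{r-\lambda}$. This function is convex. The maximizer is almost surely unique, so $\Phi$ is continuously differentiable and $\nabla\Phi=-\phi$.

\subsection{Proof of Lemma~\ref{lem:upper}}

We follow the argument in \citet{note}. Every $w_{t,i}$ is positive, so $\hat\ell_t$ is unbiased. By convexity, $\eta\ip{\hat\ell_t}{w_{t+1}}\le\Phi(\eta\hat L_t)-\Phi(\eta\hat L_{t+1})$. Also $\Phi(\lambda)\ge m\,\E r_1-\ip a\lambda$ for every $a\in\A$. Summing over $t$ gives
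\[
\R(T)\le\frac P\eta+\sum_{t=1}^T\E\ip{\hat\ell_t}{w_t-w_{t+1}}.
\]
Put $\lambda=\eta\hat L_t$. The function $\phi_i$ is nondecreasing in $\lambda_j$ for $j\ne i$, so
\[
w_{t,i}-w_{t+1,i}\le\phi_i(\lambda)-\phi_i(\lambda+\eta\hat\ell_{t,i}e_i)=\int_0^{\eta\hat\ell_{t,i}}\E f(\tau_i+\lambda_i+y)\,dy\le\eta\hat\ell_{t,i}w_{t,i}R_i(\lambda;f).
\]
By \eqref{eq:K}, the conditional second moment of $\hat\ell_{t,i}$ is at most $2/w_{t,i}$. The lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Fix a connected state $\lambda^*$, and put $w^*=\phi(\lambda^*)$. Choose finite symmetric weights $h_{ij}$ such that $0<h_{ij}<H_{ij}(\lambda^*)$ if $H_{ij}(\lambda^*)>0$, and $h_{ij}=0$ otherwise. Let
\[
S_0=\sum_i\sum_{j\ne i}h_{ij}/w_i^*.
\]
It suffices to prove the bound with $S_0$ in place of $\Sl$. In this proof only, constants may depend on everything except $\eta$, $T$ and the current state.

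\paragraph{Step 1: The Penalty}
We show that
\begin{equation}\label{eq:pen}
\R_\eta(T)\ge\min\{P/(4\eta),\,c_1T\}
\end{equation}
for some $c_1>0$. Fix $a^*\in\A$ and let $\ell_t=\one-a^*$ in every round. The state vanishes on the support of $a^*$, and its other coordinates never decrease. Hence the probability $\zeta_t$ that FTPL does not choose $a^*$ in state $\eta\hat L_t$ is nonincreasing in $t$ along every trajectory. We have
\[
\R(T)\ge\sum_{t=1}^T\E\zeta_t,\qquad
\R(T)=\sum_{t=1}^T\E\ip{\hat\ell_t}{w_t}\ge\frac{\Phi(0)-\E\Phi(\eta\hat L_{T+1})}\eta,
\]
where the last inequality is by convexity. Every state $\lambda$ that can occur satisfies $\Phi(\lambda)\le\Phi(0)$ and
\[
\Phi(\lambda)-m\,\E r_1\le\E\big[\|r\|_1;\ a^*\text{ is not chosen}\big].
\]
Since $\|r\|_1$ is integrable and $P>0$, there is $c_1>0$ such that the right side is at most $P/2$ whenever the event has probability at most $2c_1$. If $\PP[\zeta_{T+1}\le2c_1]\ge1/2$, the second bound on $\R(T)$ gives $P/(4\eta)$. Otherwise the first gives $c_1T$.

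\paragraph{Step 2: A Feedback Adversary}
Split the rounds into $N=\lfloor T/2\rfloor$ pairs, and give zero loss in any leftover round. In the first round of each pair the loss is zero, so the state $\lambda$ does not change. Let $a'$ be the action in that round. In the second round, the losses $\ell_i$ are independent Bernoulli variables with means
\[
\tfrac12+\tfrac14(a_i'-w_i^*)\in[\tfrac14,\tfrac34].
\]
Write $w=\phi(\lambda)$ and $\Delta(\lambda)=\|w-w^*\|_2^2$. Given $\lambda$, the vector $\ell$ is independent of the action in the second round. Since $\ip{\one}{w-w^*}=0$,
\begin{equation}\label{eq:mean}
\E\big[\ip{\ell}{w-w^*}\mid\lambda\big]=\Delta(\lambda)/4.
\end{equation}
Let $\lambda^{(n)}$ be the state at the start of the $n$-th pair. The vector $w^*$ lies in the convex hull of $\A$, so
\begin{equation}\label{eq:regDelta}
\R_\eta(T)\ge\frac14\sum_{n=1}^N\E\Delta(\lambda^{(n)}).
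\end{equation}

\paragraph{Step 3: Local Curvature}
Define $V(\lambda)=\Phi(\lambda)-\Phi(\lambda^*)+\ip{w^*}{\lambda-\lambda^*}$. This function is nonnegative and convex, and it is invariant under translation by $\one$. Its gradient is $w^*-w$, so it is $1$-Lipschitz for $\|\cdot\|_1$. Let $\dist(\lambda)$ be the Euclidean distance from $\lambda$ to the line $\lambda^*+\RR\one$. We claim that there is $\rho>0$ such that
\begin{equation}\label{eq:curv}
V(\lambda+x)\ge V(\lambda)+\ip{w^*-w}{x}+\frac12\sum_{i<j}h_{ij}(x_i-x_j)^2
\end{equation}
whenever $\dist(\lambda)\le\rho$ and $\|x\|_2\le\rho$.

Suppose first that $f$ is bounded. Then $f\in L^2$, and each $H_{ij}$ is continuous because translation is continuous in $L^2$. As a function of $\lambda_j$, the probability $\PP[\tau_i\le z]$ equals $F(z+\lambda_j)\pi_{ij}(z)$ plus a constant. Hence $\partial_j\phi_i=H_{ij}$ for $j\ne i$. Since $\sum_i\phi_i=m$, the Hessian of $\Phi$ is the form $\sum_{i<j}H_{ij}(x_i-x_j)^2$. Taylor's formula gives \eqref{eq:curv}.

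For general $f$, let $\Phi^B$ be the integral that defines $\Phi$, with $f$ replaced by $\min\{f,B\}$ in every coordinate. Then $\Phi-\Phi^B$ is convex. The Hessian of $\Phi^B$ has the same form as above, with continuous weights. These weights increase to $H_{ij}$ as $B\to\infty$, by monotone convergence. Taking $B$ large proves \eqref{eq:curv}.

Decrease $\rho$ so that $w_i^*/2\le w_i\le2w_i^*$ for all $i$ whenever $\dist(\lambda)\le\rho$. Apply \eqref{eq:curv} at $\lambda^*$. Connectedness and convexity give $c_2>0$ such that, for all $\lambda$,
\begin{equation}\label{eq:growth}
c_2\dist(\lambda)\min\{\dist(\lambda),\rho\}\le V(\lambda)\le\dist(\lambda)\sqrt{\Delta(\lambda)}.
\end{equation}
Choose $0<\delta\le P/6$ so small that $V(\lambda)\le3\delta$ implies $\dist(\lambda)\le\rho$. Since $\Delta\le d$, inequality \eqref{eq:growth} also shows that $\Delta$ is bounded away from zero on $\{V>\delta\}$.

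\paragraph{Step 4: Small Learning Rates}
Let $\psi:\RR\to\RR$ be the continuously differentiable function that equals $v$ for $v\le2\delta$, is constant for $v\ge3\delta$, and is quadratic in between. Then $0\le\psi'\le1$ and $0\le\psi(V)\le3\delta$. We show that there is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all states $\lambda$,
\begin{equation}\label{eq:drift}
\E\,\psi(V(\lambda+\eta\hat\ell))-\psi(V(\lambda))\ge\frac{\eta^2S_0}{32}-\frac\eta2\Delta(\lambda).
\end{equation}
Here $\hat\ell_i=a_i\ell_iK_i$ is the estimate in the second round of a pair that starts at $\lambda$.

\emph{Case 1: $V(\lambda)\le\delta$.} All $w_i$ are bounded below, so $\E\|\hat\ell\|_1^3=O(1)$ by \eqref{eq:K}. On the event $\eta\|\hat\ell\|_1\le\min\{\rho,\delta\}$, the function $\psi$ acts as the identity and \eqref{eq:curv} applies with $x=\eta\hat\ell$. Off this event, the increment of $\psi(V)$ and the last two terms of \eqref{eq:curv} are all $O(\eta^3\|\hat\ell\|_1^3)$. By \eqref{eq:mean}, the left side of \eqref{eq:drift} is therefore at least
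\[
-\frac\eta4\Delta(\lambda)+\frac{\eta^2}2\sum_{i<j}h_{ij}\,\E(\hat\ell_i-\hat\ell_j)^2-O(\eta^3).
\]
Given $a'$, $a$ and the weights $K_i$, the losses are independent and have variances at least $3/16$. Also $\E[a_iK_i^2]\ge1/w_i\ge1/(2w_i^*)$, by Jensen's inequality. Hence
\[
\E(\hat\ell_i-\hat\ell_j)^2\ge\frac3{32}\Big(\frac1{w_i^*}+\frac1{w_j^*}\Big).
\]
The quadratic term is thus at least $3\eta^2S_0/64$, and \eqref{eq:drift} holds for small $\eta$.

\emph{Case 2: $V(\lambda)>\delta$.} Let $J=\{i:w_i\ge w_i^*/2\}$ and $Y=\sum_{i\in J}(w_i^*-w_i)\hat\ell_i$. Then $\E Y^2=O(1)$. The corresponding terms with $i\notin J$ are nonnegative, so convexity gives $V(\lambda+\eta\hat\ell)\ge V(\lambda)+\eta Y$. Since $\psi$ is nondecreasing and $\psi'$ is Lipschitz, the left side of \eqref{eq:drift} is at least
\[
\eta\,\psi'(V(\lambda))\,\E Y-O(\eta^2).
\]
If $\psi'(V(\lambda))>0$, then $V(\lambda)<3\delta$, so $J=[d]$ and $\E Y=-\Delta(\lambda)/4$. The expression is therefore always at least $-\eta\Delta(\lambda)/4-O(\eta^2)$. As $\Delta(\lambda)$ is bounded away from zero in this case, \eqref{eq:drift} holds for small $\eta$.

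Sum \eqref{eq:drift} over the $N$ pairs and use \eqref{eq:regDelta}. For $\eta\le\eta_0$, this gives
\[
\R_\eta(T)\ge\frac{N\eta S_0}{64}-\frac{3\delta}{2\eta}\ge\frac{N\eta S_0}{64}-\frac P{4\eta}.
\]
If $\R_\eta(T)<c_1T$, then \eqref{eq:pen} gives $\R_\eta(T)\ge P/(4\eta)$, and hence also $\R_\eta(T)\ge N\eta S_0/128$. Multiplying these two bounds, we obtain
\begin{equation}\label{eq:small}
\R_\eta(T)\ge\min\Big\{c_1T,\sqrt{NPS_0/512}\Big\}\qquad(\eta\le\eta_0).
\end{equation}

\paragraph{Step 5: Large Learning Rates}
Let $\eta>\eta_0$ and $\rho'=\min\{\rho,\eta_0/4\}$. Suppose that $\dist(\lambda^{(n)})\le\rho'$. With probability at least $4^{-d}w_1^*/2$, the second round of the pair has $\ell=e_1$ and $a_1=1$. Since $K_1\ge1$ and $e_1$ has distance at least $1/2$ from $\RR\one$, we then have $\dist(\lambda^{(n+1)})\ge\eta_0/2-\rho'\ge\rho'$. By \eqref{eq:growth}, $\Delta\ge(c_2\rho')^2$ wherever $\dist\ge\rho'$. So $\E[\Delta(\lambda^{(n)})+\Delta(\lambda^{(n+1)})]$ is bounded below by a positive constant for every $n$.

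By \eqref{eq:regDelta}, the regret grows linearly in $T$, uniformly over $\eta>\eta_0$. Together with \eqref{eq:small} and $N/T\to1/2$, this proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:penalty}}

With $x=Q(m/d)$, we have $P\le mx+d\,\E(r_1-x)_+=mA(m/d)$. For the lower bound, form $m$ disjoint groups of $n=\lfloor d/m\rfloor\ge2$ base-arms, and select the largest perturbation in each group. Since $\E\max\{r_1,r_2\}>\E r_1$,
\[
P\ge m\Big(\E\max_{j\le n}r_j-\E r_1\Big)\gtrsim m\,\E\max_{j\le n}r_j\ge m\int_0^{1/n}Q(u)\,n(1-u)^{n-1}du\ge\frac meA(1/n).
\]
The function $uA(u)$ is nondecreasing and $m/d\le1/n\le2m/d$. Hence $A(1/n)\ge A(m/d)/2$.\qed

\section{Analysis of the Stability Term}\label{sec:analysis}

\subsection{Proof of Lemma~\ref{lem:tail}}

The integral in \eqref{eq:A} is symmetric in $u$ and $v$, and $G(v)\chi(u)\le G(u)\chi(v)$ for $v\le u$. So \eqref{eq:A} holds for all $u,v\ge1$. If $\min\{u,v\}<1$, increase both by $1-\min\{u,v\}$. This leaves the integral unchanged and does not increase the right side.

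Let $x\ge1$ with $G(x)>0$. The Cauchy--Schwarz inequality and \eqref{eq:A} with $u=v=x$ give
\[
\big(G(x)-G(x+y)\big)^2\le Cy\,G(x)^2/M(x)\qquad(y\ge0).
\]
With $c_0=1/(4C)$, it follows that
\begin{equation}\label{eq:half}
G\big(x+c_0M(x)\big)\ge G(x)/2.
\end{equation}
Since $M(x)\ge x$, iterating shows that $G>0$ and that $G(x)/G(x')\lesssim(x'/x)^\beta$ for some $\beta>1$.

If $G(x)\ge1/4$, then $M(x)\le4\,\E r_1\lesssim x$. Otherwise let $x_0=Q(4G(x))<x$. By \eqref{eq:half} at $x_0$, we have $x>c_0M(x_0)$. The product $MG$ is nonincreasing, so $M(x)\le4M(x_0)\lesssim x$. Thus $M(x)\asymp x$.

Finally let $\Gamma(x)=\int_x^\infty G=(M(x)-x)G(x)$. We have $\Gamma(x)\le C_1xG(x)$ for some $C_1$, that is, $-\Gamma'/\Gamma\ge1/(C_1x)$. Integrating gives
\[
x'G(x')\lesssim x'G(2x')\le\Gamma(x')\le(x/x')^{1/C_1}\Gamma(x)\lesssim(x/x')^{1/C_1}xG(x).
\]
So we may take $\gamma=1+1/C_1$. The last assertion follows from $A(u)=M(Q(u))$ and $uA(u)\le\E r_1$.\qed

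\subsection{Proof of Lemma~\ref{lem:threshold}}

Let $U(z)=\#\{j>m:X_j>z\}$ and $D(z)=\#\{j\le m:X_j\le z\}$. These are independent, and each is a sum of independent Bernoulli variables. Their means are $\mu(z)$ and $\nu(z)$. The number of base-arms above $z$ is $N(z)=m+U(z)-D(z)$. Suppressing the argument $z$, we have
\begin{equation}\label{eq:chernoff}
\E\,2^{U-D}\le e^{\mu-\nu/2},\qquad\E\,2^{D-U}\le e^{\nu-\mu/2}.
\end{equation}

\paragraph{Inequalities \eqref{eq:phi}}
At $z_0$ we have $\PP[U\ge D]\le e^{-\nu(z_0)/4}\le e^{-1/8}$. The event $U<D$ implies $\tau_i\le z_0$. By Lemma~\ref{lem:tail},
\[
\phi_i(\lambda)\gtrsim G(z_0+\lambda_i)\gtrsim\min\{G(z_0),G(1+\lambda_i)\}.
\]
If $z_0=q$, then $G(z_0)=1/2$. If $z_0>q$, then $4\mu(z_0)=\nu(z_0)\ge1/2$, so $dG(z_0)\ge\mu(z_0)\ge s/8$. This proves the first inequality.

Next, there is a constant $C_2\ge16$ such that $\mu(z)>C_2s$ implies $4\nu(z)\le\mu(z)$. There are three cases.
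\begin{itemize}
\item If $z\le1$, then $\nu(z)=0$.
\item If $z>1$ and $z_0=q$, then $\mu(z)\lesssim\mu(q)\le s$ by Lemma~\ref{lem:tail}. The hypothesis then fails for large $C_2$.
\item If $z_0>q$, then the hypothesis forces $z<z_0$, so $\nu(z)\le\nu(z_0)\le4s$.
\end{itemize}
When $4\nu\le\mu$, inequality \eqref{eq:chernoff} gives $\PP[N\le m+1]\le2e^{-\mu/4}$. Therefore, for all $z$,
\begin{equation}\label{eq:low}
\PP[N(z)\le m+1]\lesssim e^{-\mu(z)/(4s)}.
\end{equation}
The event $\tau_i\le z$ implies $N(z)\le m$, which proves the second inequality.

\paragraph{Inequality \eqref{eq:pi1}}
Let $Z$ count the indices $l\notin\{i,j\}$ with $X_l>z$, and put $\Pi=\PP[Z\le m-1]$. If $Z\le m-1$ and $X_j\le z+q$, then $\tau_i\le z+q$. The two events are independent, and the second has probability at least $1/2$ because $z+\lambda_j\ge1$. Thus
\begin{equation}\label{eq:Pi}
\pi_{ij}(z)\le\Pi\le2\,\PP[\tau_i\le z+q].
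\end{equation}

\paragraph{Inequality \eqref{eq:pi2}}
We first show that
\begin{equation}\label{eq:anti}
\pi_{ij}(z)\lesssim s^{-1/2}\,\Pi^{1-\eps/2}.
\end{equation}
This is trivial if $s=1$. Otherwise $s=\mu(z_0)$, so $\mu(z)\ge s$ for $z\le z_0$ and $\nu(z)\ge s$ for $z\ge z_0$. Hence $\max\{\mu,\nu\}\ge s$ at every $z$.

If $\min\{\mu,\nu\}\le\max\{\mu,\nu\}/4$, then \eqref{eq:chernoff} gives $\pi_{ij}(z)\le\PP[|U-D|\le1]\le2e^{-s/4}$. Together with $\pi_{ij}(z)\le\Pi$, this gives \eqref{eq:anti}.

Otherwise $\min\{\mu,\nu\}\ge s/4$. If $F(z)\ge1/2$, every summand of $U$ has mean at most $1/2$. If $F(z)<1/2$, the same is true of $D$. In either case $\Var N\ge s/8$, so $\Var Z\ge s/8-1/2$. Now \eqref{eq:anti} follows from Lemma~\ref{lem:bernoulli}.

Since $\Pi\le\PP[N(z)\le m+1]$, inequality \eqref{eq:low} gives $\Pi^{\eps/2}\lesssim e^{-2\theta\mu(z)/s}$. Combining this with \eqref{eq:anti} and \eqref{eq:Pi} proves \eqref{eq:pi2}.\qed

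\subsection{Proof of Lemma~\ref{lem:stability}}

Fix $i$ and $y\ge0$, and let $x$ range over $1,2,4,\dots$. Partition the line into $I_1=(-\infty,2-\lambda_i)$ and $I_x=[x-\lambda_i,2x-\lambda_i)$ for $x\ge2$. We bound
\[
E_{i,x}=\E\big[h(\tau_i+\lambda_i+y);\ \tau_i\in I_x\big]
\]
uniformly in $y$. If $h=0$ on $[2,\infty)$, only $x=1$ contributes. For $i>m$ we have $\tau_i\ge1$, so only the $x$ with $2x>1+\lambda_i$ contribute. For $i\le m$ this inequality always holds. We assume it from now on. Put
\[
p_{i,x}=\PP[\tau_i\le2x+q-\lambda_i],\qquad\Lambda_x=1+\frac{dG(x)}s,\qquad e_{i,x}=\exp\Big(-\frac{\theta(i-m)_+G(2x)}s\Big).
\]
By Lemma~\ref{lem:tail}, $\phi_i\ge G(2x+q)p_{i,x}\gtrsim G(x)p_{i,x}$. By \eqref{eq:phi}, $\phi_i\gtrsim G(x)/\Lambda_x$. Hence
\begin{equation}\label{eq:interp}
G(x)p_{i,x}\lesssim\phi_i,\qquad G(x)p_{i,x}^{1-\eps}\lesssim\phi_i\Lambda_x^\eps.
\end{equation}
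For $z$ in the closure of $I_x$, monotonicity and the ordering of $\lambda$ give
\begin{equation}\label{eq:block}
\chi(z+\lambda_i+y)\le G(x)/x,\qquad e^{-\theta\mu(z)/s}\le e_{i,x}.
\end{equation}

\paragraph{Part (a)}
Since $h\le\chi\le G$ and $G$ is nonincreasing, $R_i(\lambda;h)\le1$ for every $i$. By \eqref{eq:block}, \eqref{eq:phi} and \eqref{eq:interp},
\begin{equation}\label{eq:Ea}
E_{i,x}\le\frac{G(x)}x\PP[\tau_i\le2x-\lambda_i]\lesssim\frac{G(x)}x\,e_{i,x}\,p_{i,x}^{1-\eps}\lesssim\phi_i\,\frac{e_{i,x}\Lambda_x^\eps}x.
\end{equation}

\paragraph{Part (b)}
For every nondecreasing function $\omega\ge0$,
\begin{equation}\label{eq:layer}
\int_{I_x}h(z+\lambda_i+y)f(z+\lambda_j)\omega(z)\,dz\le\frac{G(x)}x\int_\RR f(z+\lambda_j)\omega(z)\,dz.
\end{equation}
When $\omega$ is the indicator of $[\zeta,\infty)$, this follows from \eqref{eq:block} and the hypothesis on $h$, applied to the integral from $\max\{\zeta,\inf I_x\}$ to $\infty$. The general case follows by integrating over the level sets of $\omega$.

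Write $E_{i,x}=\sum_{j\ne i}E_{i,j,x}$, where
\[
E_{i,j,x}=\int_{I_x}h(z+\lambda_i+y)f(z+\lambda_j)\pi_{ij}(z)\,dz.
\]
By \eqref{eq:pi1}, \eqref{eq:layer} with $\omega=1$, and \eqref{eq:interp},
\begin{equation}\label{eq:Eb1}
E_{i,j,x}\lesssim\phi_i/x.
\end{equation}
Now take $\omega=e^{-\theta\mu/s}$. By \eqref{eq:pi2}, \eqref{eq:block}, \eqref{eq:layer} and \eqref{eq:interp},
\begin{equation}\label{eq:Eb2}
E_{i,j,x}\lesssim\frac{\phi_i}{\sqrt s}\,\frac{e_{i,x}\Lambda_x^\eps}x\int_\RR f(z+\lambda_j)\omega(z)\,dz.
\end{equation}
Each integral on the right is at most $1$. Their sum over $j>m$ equals $\int(-\mu')e^{-\theta\mu/s}\le s/\theta$.

For $i\le m$, use \eqref{eq:Eb1} for $j\le m$ and \eqref{eq:Eb2} for $j>m$. Since $\Lambda_x\le2d/s$ and $\sum_x1/x=2$, we obtain
\[
R_i(\lambda;h)\lesssim m+\sqrt s\,(d/s)^\eps=m+W'/\sqrt s.
\]
For $i>m$, use \eqref{eq:Eb2} for all $j$. Since $s\le m$, we obtain the final bound in \eqref{eq:Ea} multiplied by $m/\sqrt s$.

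\paragraph{Summation}
In both parts, it remains to bound $\sum_x\sum_{i>m}e_{i,x}\Lambda_x^\eps/x$. We have
\[
\sum_{i>m}e_{i,x}\le\min\Big\{d,\frac s{\theta G(2x)}\Big\}\lesssim\frac d{\Lambda_x}.
\]
So the double sum is at most a constant times $\sum_x(d/x)\Lambda_x^{\eps-1}$. The term $x=1$ has order $W'$, which settles the case where $h=0$ on $[2,\infty)$.

Let $x_*=Q(s/d)$. The terms with $x\ge x_*$ sum to at most $2d/x_*$. For $x<x_*$, Lemma~\ref{lem:tail} gives $\Lambda_x\ge G(x)/G(x_*)\gtrsim(x_*/x)^\gamma$. These terms therefore sum to at most a constant times
\[
\frac d{x_*}\sum_{x<x_*}\Big(\frac x{x_*}\Big)^{\gamma(1-\eps)-1}\lesssim\frac d{x_*}.
\]
The whole sum is $O(W)$. In particular, its first term satisfies $W'\lesssim W$.\qed

\section{Technical Lemmas}

In this section $Z=\sum_lB_l$ is a finite sum of independent Bernoulli variables, with variance $\sigma^2$.

\begin{lemma}\label{lem:bernoulli}
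For every $\eps\in(0,1/2]$ there is a constant $C_\eps$ such that, for all integers $k$,
\[
\PP[Z=k]\le C_\eps(1+\sigma^2)^{-1/2}\,\PP[Z\le k]^{1-\eps}.
\]
\end{lemma}

\begin{proof}
We may assume that $\sigma\ge1$. Conditioning on each $B_l$ gives the standard covariance identity
\[
\sum_l\Var(B_l)\,\PP[Z-B_l=k]=\E[\E Z-Z;\ Z\le k].
\]
For every $l$ we have $\PP[Z=k]\le\PP[Z-B_l=k]+\PP[Z-B_l=k-1]$. Applying the identity at $k$ and at $k-1$, and then H\"older's inequality, gives
\[
\sigma^2\,\PP[Z=k]\le2\,\E[|Z-\E Z|;\ Z\le k]\le2\,\|Z-\E Z\|_{1/\eps}\,\PP[Z\le k]^{1-\eps}.
\]
By Rosenthal's inequality, $\E|Z-\E Z|^p\le C_p(\sigma^p+\sigma^2)$ for $p\ge2$. The norm on the right is thus at most a constant times $\sigma$.
\end{proof}

\begin{lemma}[Local limit theorem; see \citealp{pitman}]\label{lem:llt}
There is an absolute constant $C$ such that, if $\sigma>0$, then for all integers $k$,
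\[
\Big|\sigma\,\PP[Z=k]-\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(k-\E Z)^2}{2\sigma^2}\Big)\Big|\le\frac C\sigma.
\]
\end{lemma}

\end{document}
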